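# When is the sparse meta-Gaussian information bottleneck optimal? A high-rate dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

The sparse meta-Gaussian information bottleneck compresses data by adding Gaussian noise to the normal score of each feature. We ask when this is the best of all compressions that read one feature at a time, including non-linear, block and adaptive ones. Assuming a non-singular Gaussian copula, continuous margins and that all features are relevant, we answer the question at high rates for almost every model, in any dimension and for correlations of any strength. A condition on the cuts of the precision matrix separates two cases. Either the sparse bottleneck is exactly optimal for all large trade-off parameters, or an adaptive encoder beats it by a margin bounded away from zero. Irrelevant features may be added, provided in the first case that they are weakly correlated with the relevant ones. The converse rests on a new entropy inequality derived from the functional Blaschke–Santaló inequality. It also gives the small-distortion sum rate for distributed coding of a linear function of Gaussian sources, on an open set of covariance matrices.

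## 1. Introduction

The information bottleneck (IB) (Tishby et al., 1999) looks for a compression $T$ of the data $X$ which stays informative about a relevance variable $Y$. For Gaussian variables, a noisy linear projection is optimal among all encoders (Chechik et al., 2005), and this carries over to Gaussian copulas (Rey & Roth, 2012). To select features, Rey, Fuchs & Roth (2014) restricted the projection to be diagonal. Their sparse meta-Gaussian IB treats each feature separately, but the optimality theorem no longer applies to it. A feature could also be quantised or folded, coded over many observations at once, or read in a way that depends on what the other features have revealed, as in a decision tree. It is therefore unclear whether the sparse information curve is a limit of the data or only of additive Gaussian noise.

This is a multiterminal source coding problem, in which the sparse encoder is the Gaussian Berger–Tung scheme (Berger, 1978; Tung, 1978). That scheme is optimal when the features are conditionally independent given $Y$ (Oohama, 1998; Uğur et al., 2020; see Courtade & Weissman, 2014, for discrete sources). In the scalar quadratic version, interaction does not lower the sum rate (Prabhakaran et al., 2004). Under squared error, optimality is also known for positive sums of two positively correlated sources (Wagner et al., 2008), for tree-structured sources (Tavildar et al., 2010), and under matrix conditions (Wang et al., 2010; Yang & Xiong, 2012). To our knowledge, for a scalar target, three or more relevant features and small distortion, all these results require equalities among the model parameters. In the other direction, algebraic codes in the style of Körner & Marton (1979) can do better for the difference of strongly correlated sources (Krithivasan & Pradhan, 2009; Wagner, 2011).

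In this paper we locate the boundary between optimality and suboptimality at high rates, for adaptive encoders and up to a null set of models. The question turns out to be whether a group of features can agree on a bit about which $Y$ knows nothing. If they can, they withhold the bit and save rate. If they cannot, a new inequality shows that no encoder improves on the sparse IB, as long as any irrelevant features are weakly correlated with the relevant ones.

## 2. Information Bottleneck (IB)

**Sparse meta-Gaussian IB.** We assume that the features $X^+$ and the vector $Y$ have continuous margins and a non-singular Gaussian copula. Passing to normal scores acts on each variable separately and preserves mutual information, so we take $(X^+,Y)$ to be centred Gaussian.

A feature is *irrelevant* if its coefficient in the regression of $Y$ on $X^+$ vanishes. Write $X^+=(X,X_0)$, where $X=(X_1,\dots,X_p)$, $p\ge1$, collects the relevant features and the possibly empty vector $X_0$ collects the others. After a linear change of $Y$,
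$$Y=VX+\zeta,\qquad \zeta\sim\mathcal N(0,I)\ \text{ independent of }X^+ .$$
Set
$$\Psi=\operatorname{Cov}(X)^{-1},\qquad \Theta=V^TV=\operatorname{Cov}(X|Y)^{-1}-\Psi .$$
Every $\Theta_{ii}$ is positive. Given gains $a_j\ge0$, the *sparse encoder* outputs $\sqrt{a_j}X^+_j+\xi_j$ for each feature, with independent standard Gaussian noises $\xi_j$. Features with $a_j>0$ are *selected*.

**Feature-wise IB.** Take $n$ independent copies of $(X^+,Y)$, denoted by the same letters. A *feature-wise encoder* $T$ is a finite sequence of messages with values in standard Borel spaces. The earlier messages determine which feature is read next. The next message is drawn from a kernel depending only on the earlier messages and the $n$ values of that feature. Private random seeds are covered by this definition: given the data and the earlier messages, the law of a seed depends on the data only through its own feature. For $\beta>1$ let
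$$\mathcal L_\beta(T)=\tfrac1n\big[I(X^+;T)-\beta I(T;Y)\big].$$
We denote by $\mathcal L^{\rm sp}(\beta)$ its infimum over sparse encoders, and by $\mathcal L^{\rm fw}(\beta)\le\mathcal L^{\rm sp}(\beta)$ its infimum over all $n$ and all feature-wise encoders.

We only need to consider $T$ with $I(X^+;T)<\infty$. Each message then has a density with respect to its law given the earlier messages. Multiplying these densities shows that the posterior of $X^+$ has the form
$$p(x\,|\,T)=p(x)\prod_{i=0}^p f_i(x_i;T).\tag{1}$$
We call any $T$ with finite information and property (1) *rectangular*. Here $X_0$ counts as a single block, and "block diagonal" refers to the blocks $X_1,\dots,X_p,X_0$.

**Gaussian observations.** An observation with precision $\Lambda\succeq0$ is $O=\Lambda^{1/2}X^++\xi$ for each of the $n$ copies, with standard Gaussian noise independent of $(X^+,T)$. Two independent observations are equivalent to one with the sum of their precisions. The variable $Y$ is equivalent to an observation of $X$ with precision $\Theta$.

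Let $C(T)$ be the posterior covariance of one copy of $X^+$ given $T$, averaged over $T$ and the $n$ copies. If $O_t$ has precision $t\Lambda$, the I-MMSE formula (Guo et al., 2005) states that
$$\tfrac2n I(X^+;O_t|T)=\int_0^t\operatorname{tr}\big(\Lambda\,C(T,O_s)\big)\,ds.\tag{2}$$

## 3. Optimality of sparse IB

Call a non-zero $p\times p$ matrix $\Gamma\succeq0$ *blind* if $\Theta\Gamma=0$. It is the Gram matrix of displacements of the features, over several observations, that leave $VX$ unchanged. Its *support* is $S=\{i:\Gamma_{ii}>0\}$, which has at least two elements because $\Theta_{ii}>0$. For $U\subset\{1,\dots,p\}$ define
$$\operatorname{cut}_U(\Gamma)=-\sum_{i\in U,\ j\notin U}\Psi_{ij}\Gamma_{ij}.$$

- The model is **rigid** if every blind matrix has a strictly negative cut.
- The model is **flexible** if some blind matrix has $\operatorname{cut}_U(\Gamma)>0$ whenever $U$ splits its support, that is, whenever $\emptyset\ne U\cap S\ne S$.

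Both properties are invariant under rescaling of the features, and neither involves the diagonal of $\Psi$.

**Theorem 3.1.** *Under the assumptions of Section 2, the following hold.*

1. *If the model is rigid, there are $\beta_0,\varrho_0>0$, depending only on $(\Psi,\Theta)$, with the following property. Suppose that $X_0$ is empty, or that its largest canonical correlation with $X$ is at most $\varrho_0$. Then*
$$\mathcal L^{\rm fw}(\beta)=\mathcal L^{\rm sp}(\beta)\qquad\text{for all }\beta\ge\beta_0 .$$
*For these $\beta$ the optimal gains are unique and select exactly the relevant features, and every optimal feature-wise encoder satisfies $I(X_0;T|X)=0$.*
2. *If the model is flexible, then for any $X_0$,*
$$\liminf_{\beta\to\infty}\big[\mathcal L^{\rm sp}(\beta)-\mathcal L^{\rm fw}(\beta)\big]>0 .$$
3. *For every $\Theta$, Lebesgue-almost every $\Psi\succ0$ gives a rigid or a flexible model.*

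Lemmas 3.1–3.3 lead to the first statement and Lemma 3.4 to the second.

We compare the posterior with a Gaussian law of covariance $K\succ0$ through
$$E(T;K)=K^{-1}\big(C(T)-K\big)K^{-1},$$
$$2\mathcal D(T;K)=\operatorname{tr}(KE)+\log|2\pi eK|-\tfrac2n h(X^+|T).\tag{3}$$
Thus $\mathcal D\ge0$ is the mean relative entropy, per copy, of the centred posterior with respect to $\mathcal N(0,K)^{\otimes n}$. We call $K$ *compatible* if $K^{-1}-\operatorname{Cov}(X^+)^{-1}$ is block diagonal. The first lemma is a linearised form of the estimation argument of Wang et al. (2010).

**Lemma 3.1 (Gaussian side information).** *Let $O$ have precision $\Lambda$ and put $K'=(K^{-1}+\Lambda)^{-1}$. Write $E,\mathcal D$ for the quantities of $(T;K)$ and $E',\mathcal D'$ for those of $(T,O;K')$. Then*
$$E\succeq E',\qquad \operatorname{tr}\big(K'(E-E')\big)\le2(\mathcal D-\mathcal D').\tag{4}$$
*Suppose moreover that $T$ is rectangular, $K$ is compatible, and $0\prec D\preceq K$ is block diagonal. Then there is $N\succeq0$ such that $E-N$ is block diagonal and $\operatorname{tr}(DN)\le2\mathcal D$.*

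*Proof.* Let $m=\mathbb E[X^+|T]$. The estimator $m+K'\Lambda^{1/2}(O-\Lambda^{1/2}m)$ has error $K'K^{-1}(X^+-m)-K'\Lambda^{1/2}\xi$, whose mean covariance is $K'+K'EK'$. This matrix dominates $C(T,O)$, so $E\succeq E'$.

The Gaussian entropy bound, concavity of the log-determinant and the Woodbury identity give
$$\tfrac2nI(X^+;O|T)\le\log|I+\Lambda^{1/2}C(T)\Lambda^{1/2}|\le\log\frac{|K|}{|K'|}+\operatorname{tr}\big((K-K')E\big).$$
Substituting in (3) proves the second inequality.

For the last statement take $\Lambda=D^{-1}-K^{-1}$. Then $\operatorname{Cov}(X^+)^{-1}+\Lambda$ is block diagonal, so by (1) the blocks are independent given $(T,O)$. Hence $E'$ is block diagonal, and we set $N=E-E'$. □

The next lemma is the main new ingredient. For a symmetric matrix $K$, let $[K]_U$ keep the entries with exactly one index in $U$ and set the others to zero. The block $X_0$ always lies in the complement of $U$.

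**Lemma 3.2 (Cut inequality).** *Let $T$ be rectangular and $K$ compatible. Let $\rho_U$ be the largest canonical correlation, under $\mathcal N(0,K)$, between the coordinates in $U$ and the remaining ones. Then*
$$\operatorname{tr}\big([K]_U\,E\big)\ge-\frac{4\rho_U^2}{1-\rho_U^2}\,\mathcal D .$$

We use two published results.

- *Moment maps* (Berman & Berndtsson, 2013, Theorem 1.1). Let a centred probability density be the restriction of a smooth positive function to a convex body in $\mathbb R^d$. Then it is the image under $\nabla\psi$ of a probability density $e^{-\psi}$, where $\psi$ is smooth and convex and $\nabla\psi$ is a diffeomorphism from $\mathbb R^d$ onto the interior of the body.
- *Functional Santaló inequality* (Artstein-Avidan et al., 2004; Lehec, 2009). If $e^{-\psi}$ is a centred probability density on $\mathbb R^d$ and $\psi^*$ is the Legendre transform of $\psi$, then $\int e^{-\psi^*}\le(2\pi)^d$.

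The kernel $\tau$ below is due to Fathi (2019). The entropy form of the Santaló inequality appears in Fathi (2018).

*Proof.* **Reduction.** The inequality is invariant under separate linear changes of the two groups of coordinates. Choose coordinates $(x,y)$ for the two groups, over all $n$ copies, such that $x$ and $z=y-R^Tx$ are independent standard Gaussian vectors under $\mathcal N(0,K)^{\otimes n}$. Let $d$ and $d'$ be their dimensions. The reference covariance and its inverse are
$$\begin{pmatrix}I&R\\R^T&I+R^TR\end{pmatrix},\qquad\begin{pmatrix}I+RR^T&-R\\-R^T&I\end{pmatrix},$$
and $\|R\|^2=\rho_U^2/(1-\rho_U^2)$. The inverse maps $(x,y)$ to $(x-Rz,z)$.

By (1) and compatibility, almost every posterior has a density $f(x)g(y)e^{x^TRy}$, with finite entropy and second moments. It suffices to prove for each such density that
$$\Delta:=\operatorname{tr}\big(R^T\operatorname{Cov}(x,z)\big)-\operatorname{tr}\big(R^TR(\operatorname{Cov}z-I)\big)\ge-\|R\|^2(\mathcal E_1+\mathcal E_2),\tag{5}$$
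where
$$\mathcal E_1=\operatorname{tr}\operatorname{Cov}x+d\log2\pi-2h(x),\qquad \mathcal E_2=\operatorname{tr}\operatorname{Cov}z+d'\log2\pi-2h(y|x).$$
Indeed, the averages of $\Delta/n$ and $(\mathcal E_1+\mathcal E_2)/n$ over $T$ are $\frac12\operatorname{tr}([K]_UE)$ and $2\mathcal D$.

We may assume that $f$ is a smooth positive function restricted to a ball, and that $g$ is bounded with compact support. To see this, first condition on $\{\|x\|,f(x),\|y\|,g(y)\le M\}$ and let $M\to\infty$. Then approximate $f$ almost everywhere on its ball by uniformly bounded smooth positive functions. In both steps the covariances and the joint entropy converge by dominated convergence. Translations preserve the form of the density, so we also assume $\mathbb Ex=0$.

**A positive kernel.** Let $\psi$ be the moment map potential of the law of $x$, translated so that $v\sim e^{-\psi}$ is centred. Write $x=\nabla\psi(v)$ and $\tau(x)=\nabla^2\psi(v)\succ0$. Integration by parts in $v$ gives, for every smooth vector field $\varphi$ on $\mathbb R^d$,
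$$\mathbb E\langle x,\varphi(x)\rangle=\mathbb E\operatorname{tr}(\tau\nabla\varphi),\qquad\text{and in particular }\ \mathbb E\tau=\operatorname{Cov}x .\tag{6}$$
To justify this, insert cut-off functions. Since $\nabla\psi$ is bounded, the case $\varphi(x)=x$ shows that $\operatorname{tr}\tau$ is integrable, and the general case follows by dominated convergence.

A change of variables gives $\mathbb E\log|\tau|=h(x)-h(v)$. We have $h(v)=\mathbb E\psi(v)$ and $\mathbb E[\psi(v)+\psi^*(x)]=\mathbb E\langle v,\nabla\psi(v)\rangle=d$. The Gibbs and Santaló inequalities therefore yield
$$h(x)+h(v)\le\mathbb E\psi^*(x)+\log\!\int e^{-\psi^*}+\mathbb E\psi(v)\le d\log2\pi e .$$
Put $\omega(M)=\operatorname{tr}(M-I)-\log|M|\ge0$ for $M\succ0$. We have shown that
$$\mathbb E\,\omega(\tau)\le\mathcal E_1 .\tag{7}$$
With $\Sigma(x)=\operatorname{Cov}(y|x)$, the Gaussian entropy bound gives
$$\mathbb E\,\omega(\Sigma)+\operatorname{tr}(\operatorname{Cov}z-\mathbb E\Sigma)\le\mathcal E_2 .\tag{8}$$

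**Conclusion.** By the product form of the density, $\varphi(x)=R\,\mathbb E[y|x]$ has Jacobian $R\Sigma R^T$. Thus (6) gives
$$\operatorname{tr}\big(R^T\operatorname{Cov}(x,z)\big)=\mathbb E\operatorname{tr}\big(\tau R(\Sigma-I)R^T\big),$$
and so
$$\Delta=\mathbb E\operatorname{tr}\big((\tau-I)R(\Sigma-I)R^T\big)-\operatorname{tr}\big(R^TR(\operatorname{Cov}z-\mathbb E\Sigma)\big).$$
Let $(\tau_k,u_k)$ and $(\sigma_l,u'_l)$ be orthonormal eigenpairs of $\tau$ and $\Sigma$. The first trace equals
$$\sum_{k,l}(\tau_k-1)(\sigma_l-1)(u_k^TRu'_l)^2 .$$
For $s,t>0$, the inequality $st-1\ge\log st$ reads $(s-1)(t-1)\ge-\omega(s)-\omega(t)$. The row and column sums of $(u_k^TRu'_l)^2$ are at most $\|R\|^2$. Hence the first trace is at least $-\|R\|^2(\omega(\tau)+\omega(\Sigma))$.

Since $\operatorname{Cov}z\succeq\mathbb E\Sigma$, the second trace is at most $\|R\|^2\operatorname{tr}(\operatorname{Cov}z-\mathbb E\Sigma)$. Now (7) and (8) give (5). □

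**The high-rate scale.** Put $\varepsilon=1/\beta$ and normalise the features so that $\Theta_{ii}=1$. After a linear change of the block $X_0$, we have $X_0=LX+Z$ with $Z$ standard Gaussian and independent of $X$. The largest canonical correlation $\varrho$ between $X$ and $X_0$ satisfies $\varrho^2/(1-\varrho^2)=\|L\Psi^{-1}L^T\|$. Hence $\ell=\|L\|$ is small when $\varrho$ is, and we assume $\ell\le1$.

Until the end of the proof of the first statement, we replace $X$ by $X/\sqrt\varepsilon$, keeping the names $\Psi,\Theta,L$ for the original matrices. The prior precision of $X$ becomes $\varepsilon\Psi$ and the precision of $Y$ becomes $\varepsilon\Theta$. All $O(\cdot)$ bounds are in operator norm and are uniform in $L$ and $t\in[0,1]$.

For a diagonal gain matrix $A$ on the relevant features, define
$$\Omega_t=(A+\varepsilon\Psi+t\varepsilon pI)^{-1},\qquad\Omega^Y_t=(A+\varepsilon\Psi+t\varepsilon\Theta)^{-1},$$
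$$B_0=\varepsilon^{-1}(\Omega_0-\Omega_1^Y)-\Omega_0=\Omega_0\Theta\Omega^Y_1-\Omega_0 .$$
Stationarity of $\mathcal L_\beta$ in these gains is the equation $\operatorname{diag}B_0=0$. At $\varepsilon=0$ it reads $A_{ii}^{-2}=A_{ii}^{-1}$. By the implicit function theorem it has a smooth solution $A=I+O(\varepsilon)$. We fix this solution and call $T^*$ the corresponding sparse encoder, with zero gains on $X_0$. Then
$$B_0=\Theta-I+O(\varepsilon),\qquad\Omega_t=I+O(\varepsilon),\qquad(\Omega_t)_{ij}=-\varepsilon\Psi_{ij}+O(\varepsilon^2)\quad(i\ne j).$$
Define
$$K_t=\begin{pmatrix}\Omega_t&\sqrt\varepsilon\,\Omega_tL^T\\ \sqrt\varepsilon\,L\Omega_t&I+\varepsilon L\Omega_tL^T\end{pmatrix},$$
and define $K^Y_t$ in the same way from $\Omega_t^Y$. These are the covariances of $X^+$ given $T^*$ and an observation of $X$ with precision $t\varepsilon pI$ or $t\varepsilon\Theta$, respectively. Each $K_t$ is compatible. Finally let
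$$B=\varepsilon^{-1}(K_0-K_1^Y)-K_0=\begin{pmatrix}B_0&\sqrt\varepsilon\,B_0L^T\\ \sqrt\varepsilon\,LB_0&\varepsilon LB_0L^T-I\end{pmatrix}.$$

**Lemma 3.3 (Rigid models).** *Suppose that the model is rigid, and fix $b>0$. If $\varepsilon$ and $\ell$ are small enough, then for all $t\in[0,1]$ and every rectangular $T$,*
$$\operatorname{tr}\big(B\,E(T;K_t)\big)+2(1-b\varepsilon)\,\mathcal D(T;K_t)\ge0 .$$

*Proof.* Consider the compact convex set of matrices $\Gamma\succeq0$ with unit trace. By rigidity, at each of its points one of the linear functions $\operatorname{tr}(\Theta\Gamma)$ and $\operatorname{tr}([\Psi]_U\Gamma)=-2\operatorname{cut}_U(\Gamma)$ is positive. By the minimax theorem, some convex combination of these functions is positive on the whole set. Since $\Theta\succeq0$, we obtain $\lambda_U\ge0$ and $c>0$ with
$$\Theta+s\sum_U\lambda_U[\Psi]_U\succeq scI\qquad(0\le s\le1).\tag{9}$$

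The $X_0$ component of $K_t^{-1}X^+$ is $Z$. Hence the lower right block of $E$ is the mean posterior covariance of $Z$ minus $I$, and is negative semidefinite. So is the lower right block of $B$ for small $\varepsilon$. Let $B^\circ$ be $B$ with this block set to zero. Then $\operatorname{tr}(BE)\ge\operatorname{tr}(B^\circ E)$, and all diagonal blocks of $B^\circ$ vanish.

For a large enough constant $c'$ and small $\varepsilon$, a Schur complement shows that
$$D=\operatorname{diag}\big((1-c'\varepsilon)I_p,\ \tfrac12I\big)\preceq K_t .$$
Let $N$ be the matrix given by Lemma 3.1 for this $D$.

For a constant $m\ge1$ to be chosen, put $F=m\sum_U\lambda_U[K_t]_U$. Below, $c_1,c_2,c_3$ are constants independent of $m$. Since $\rho_U=O(\varepsilon+\sqrt\varepsilon\,\ell)$, Lemma 3.2 gives
$$\operatorname{tr}(FE)\ge-2c_1m\varepsilon(\varepsilon+\ell^2)\,\mathcal D .$$
Set $\theta=1-b\varepsilon-c_1m\varepsilon(\varepsilon+\ell^2)$, which is at least $1/2$ for small $\varepsilon$. The diagonal blocks of $B^\circ-F$ vanish, so
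$$\operatorname{tr}(BE)+2(1-b\varepsilon)\mathcal D\ \ge\ \operatorname{tr}\big((B^\circ-F)N\big)+2\theta\mathcal D\ \ge\ \operatorname{tr}\big((B^\circ-F+\theta D)N\big).$$

It remains to make $B^\circ-F+\theta D$ positive semidefinite. By (9) with $s=m\varepsilon\le1$, its upper left block is at least
$$\varepsilon\big[mc-c_2-c_2m(\varepsilon+\ell^2)\big]I .$$
Its lower right block is at least $I/4$, and its off-diagonal block has norm at most $c_3m\sqrt\varepsilon\,\ell$. Choose $m$ with $mc\ge4c_2$. Then take $\varepsilon$ and $\ell$ so small that $c_2(\varepsilon+\ell^2)\le c/4$ and $c_3^2m\ell^2\le c/8$. The upper left block is now at least $\frac12mc\,\varepsilon I$, and the Schur complement is positive semidefinite. □

*Proof of Theorem 3.1, statement 1.* Let $T$ be rectangular. Let $O_t$ and $Y_t$ be observations of $X$ with precisions $t\varepsilon pI$ and $t\varepsilon\Theta$. The pair $(T,O_t)$ is again rectangular. Write $E_t,\mathcal D_t$ for the quantities of $(T,O_t;K_t)$.

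We first bound the relevance term. As $\Theta\preceq pI$, Lemma 3.1 gives $E(T,Y_t;K_t^Y)\succeq E_t$. Also $-\dot K_t^Y=K^Y_t(\varepsilon\Theta\oplus0)K^Y_t\succeq0$. Hence (2) yields
$$\tfrac2n\big[I(X^+;Y|T)-I(X^+;Y|T^*)\big]\ge-\int_0^1\operatorname{tr}(\dot K_t^YE_t)\,dt .\tag{10}$$

For the compression term we use $h(X^+|T)=h(X^+|T,O_t)+I(X^+;O_t|T)$. By (2) and (3), for every $t$,
$$\tfrac2n\big[h(X^+|T)-h(X^+|T^*)\big]=\operatorname{tr}(K_tE_t)-2\mathcal D_t-\int_0^t\operatorname{tr}(\dot K_sE_s)\,ds .\tag{11}$$

Up to a term independent of $T$, we have $n\mathcal L_\beta(T)=\beta I(X^+;Y|T)-h(X^+|T)$. Average (11) over $t\in[0,1]$ and combine it with (10). With $H_t=\varepsilon^{-1}(K^Y_t-K^Y_1)-(1-t)K_t$, the result is
$$2\big[\mathcal L_\beta(T)-\mathcal L_\beta(T^*)\big]\ge\int_0^1\big[-\operatorname{tr}(\dot H_tE_t)+2\mathcal D_t\big]dt .$$

We have $H_0=B$, $H_1=0$ and $\ddot H_t=O(\varepsilon)$. Therefore $\dot H_t+B$ has integral zero and norm $O(\varepsilon)$. For small $\varepsilon$ we have $K_1\succeq I/2$, so (4) gives $E_t-E_1\succeq0$ and $\operatorname{tr}(E_t-E_1)\le4\mathcal D_t$. For a constant $b_0$ it follows that
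$$\int_0^1\operatorname{tr}\big((\dot H_t+B)E_t\big)dt=\int_0^1\operatorname{tr}\big((\dot H_t+B)(E_t-E_1)\big)dt\le2b_0\varepsilon\int_0^1\mathcal D_t\,dt .$$
Applying Lemma 3.3 to $(T,O_t)$ with $b=b_0+1$, we conclude that
$$\mathcal L_\beta(T)-\mathcal L_\beta(T^*)\ge\varepsilon\int_0^1\mathcal D_t\,dt\ge0 .$$

If $T$ is optimal, then $\mathcal D_t=0$ for some $t$, so the posterior given $(T,O_t)$ is Gaussian with covariance $K_t$. For a sparse encoder this determines the gains. In general it gives $h(X_0|X,T)=h(X_0|X,T,O_t)=h(X_0|X)$, that is, $I(X_0;T|X)=0$. □

We turn to flexible models. The construction adapts advantage distillation from secret key agreement (Maurer, 1993). The features keep rare observations on which they almost surely share a sign, and then omit that sign.

Given gains $a$, write the sparse encoder as $G_j=X^+_j+a_j^{-1/2}\xi_j$ over the selected features. Put $\Psi_a=\operatorname{Cov}(G)^{-1}$ and $\Theta_a=\operatorname{Cov}(G|Y)^{-1}-\Psi_a$.

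**Lemma 3.4 (Withholding a bit).** *Let $\Gamma\succeq0$ be indexed by the selected features, with support $S$ of size at least two. Suppose that all cuts splitting $S$, computed with $\Psi_a$, are positive. Then there are $\gamma,M>0$ such that, for every $\beta$,*
$$\mathcal L^{\rm fw}(\beta)\le\mathcal L_\beta(G)-\gamma\big(1-\beta M^2\operatorname{tr}(\Theta_a\Gamma)\big).$$
*If these cuts are positive for $\Psi$, the same $\gamma$ and $M$ serve for all gains which vanish on $X_0$ and are large enough on every relevant feature.*

*Proof.* Write $\Gamma_{ij}=\langle\delta_i,\delta_j\rangle$ with $\delta_i\in\mathbb R^r$. Divide $n=rm$ copies into $m$ groups of $r$, so that $G_i\in\mathbb R^r$ in each group.

**First stage.** Each feature announces whether $G_i$ lies within distance $M^{-2}$ of $\{M\delta_i,-M\delta_i\}$. A group is *flagged* if all answers are yes, which has probability $q>0$. In an unflagged group, every feature reveals $G_i$ and we set $s=0$. In a flagged group, each $i\in S$ writes $G_i=s_iM\delta_i+\tilde G_i$ with $s_i=\pm1$ and $\|\tilde G_i\|\le M^{-2}$, and reveals only $\tilde G_i$. The other features reveal $\tilde G_i=G_i$. Call these messages $T_0$.

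In a flagged group, the Gaussian density of $G$ gives
$$\mathbb P(s\,|\,T_0)\propto\exp\big(-2M^2\operatorname{cut}_{\{i:s_i=1\}}(\Gamma)+O(1/M)\big),$$
with cuts computed from $\Psi_a$. As $M\to\infty$, this tends uniformly to the uniform law on the two constant sign vectors.

Given $G$, the selected features are Gaussian with bounded covariance, and their mean is an invertible linear function of $G$. The two constant sign vectors thus give means at distance of order $M$, and can be told apart from $(X^+,T_0)$ with vanishing error. By Fano's inequality,
$$I(X^+;s|T_0)\ge mq\,(\log2-o_M(1)).$$

**Second stage.** Fix $i_0\in S$. Since the signs rarely disagree, $H(s_{i_0}|s_i)\le q\,o_M(1)$ per group for each $i\in S$. By random binning (Slepian & Wolf, 1973), feature $i_0$ can announce a hash of $mq\,o_M(1)$ nats from which every $i\in S$ recovers the sign string of $i_0$, with failure probability tending to zero as $m\to\infty$.

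Each feature in $S$ then lists the groups in which its own sign differs from the recovered one. All signs in the listed groups are revealed. If decoding succeeds, these announcements are determined by the non-constant sign vectors and their positions. In any case they take at most $e^{O(m)}$ values. The second-stage messages $T_1$ therefore satisfy $H(T_1|T_0)\le mq\,o_M(1)+o(m)$.

**Accounting.** The feature-wise encoder $T=(T_0,T_1)$ is a function of $G$, and $(T_0,s)$ determines $G$. For a fixed large $M$,
$$I(X^+;G)-I(X^+;T)\ge I(X^+;s|T_0)-H(T_1|T_0)\ge mq/2-o(m).$$
Let $\hat G(T)$ equal $\tilde G$ in flagged, unlisted groups and $G$ elsewhere. If decoding succeeds, $G-\hat G$ is $0$ or $\pm M\delta$ in each group, and it is bounded in any case. Comparing the law of $Y$ given $G$ with the same kernel evaluated at $\hat G$, we get
$$I(Y;G|T)\le\tfrac12\sum_{\text{groups}}\mathbb E\operatorname{tr}\big((G-\hat G)^T\Theta_a(G-\hat G)\big)\le\tfrac12mqM^2\operatorname{tr}(\Theta_a\Gamma)+o(m).$$
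Letting $m\to\infty$ proves the bound with $\gamma=q/(2r)$.

When the gains vanish on $X_0$ and tend to infinity on $X$, we have $\Psi_a\to\Psi$, and the regression matrix of $X$ on $G$ tends to $I$. The estimates in $M$ are then uniform, and $q$ is bounded below for fixed $M$. This proves the last statement. □

*Proof of Theorem 3.1, statement 2.* Normalise $\Theta_{ii}=1$. For a sparse encoder let $\Omega=\operatorname{Cov}(X|T)$. Up to a term depending only on $\beta$, the quantity $2\mathcal L_\beta$ is at least
$$g=-\log|\Omega|+\beta\log|I+\Theta\Omega|,$$
with equality if $X_0$ is not selected. Take gains $\beta$ on $X$ and zero on $X_0$. They give $g=p\log\beta+p+o(1)$, and we first check that this is optimal up to $o(1)$.

For any gains, $\Omega^{-1}$ is a non-negative diagonal matrix plus a matrix between $\Psi$ and $\operatorname{Cov}(X|X_0)^{-1}$. Put $k_i=(\Omega^{-1})_{ii}$. Since $\Omega\succeq e_ie_i^T/k_i$, we have $g\ge\log|\Psi|+\beta\log(1+1/k_i)$. So $g\le p\log\beta+p+1$ forces every $k_i\to\infty$. The off-diagonal entries of $\Omega^{-1}$ are bounded, whence $\Omega=(1+o(1))\operatorname{diag}(1/k_i)$ as quadratic forms. It follows that
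$$g\ge\sum_i\big[\log k_i+(1-o(1))\beta/k_i\big]-o(1)\ge p\log\beta+p-o(1).$$

For the chosen gains, the regression matrix of $Y$ on $G$ is $V+O(1/\beta)$, and $\operatorname{Cov}(Y|G)\succeq I$. A blind matrix $\Gamma$ therefore has $\operatorname{tr}(\Theta_a\Gamma)=O(\beta^{-2})$. Lemma 3.4 gives $\mathcal L^{\rm fw}(\beta)\le\mathcal L^{\rm sp}(\beta)-\gamma+o(1)$. □

*Proof of Theorem 3.1, statement 3.* If the model is not rigid, some blind $\Gamma$ has only non-negative cuts. Restrict $\Gamma$ to one connected component of the graph $\{\Gamma_{ij}\neq0\}$ on its support. The restriction is still blind and still has non-negative cuts.

Replacing $\Psi$ by $\Psi-s\Gamma$ adds $s\sum_{i\in U,j\notin U}\Gamma_{ij}^2>0$ to every splitting cut. The model thus becomes flexible for every small $s>0$. Hence the set of $\Psi$ that are neither rigid nor flexible has empty interior. It is semialgebraic by the Tarski–Seidenberg theorem, and so it has measure zero. □

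## 4. Applications

**Vector targets.** If $\Theta\succ0$, there are no blind matrices and the model is rigid. If the features are conditionally independent given $Y$, then $\Psi+\Theta$ is diagonal, so $\operatorname{cut}_{\{i\}}(\Gamma)=-\Theta_{ii}\Gamma_{ii}$ for blind $\Gamma$. These models are rigid as well. Rigidity is equivalent to the existence of weights satisfying (9), so it is an open condition and can be checked by semidefinite programming.

**Scalar targets.** Let $Y=\mu^TX+\zeta$ with all $\mu_i\ne0$, and put $w_{ij}=-\Psi_{ij}/(\mu_i\mu_j)$. Blind matrices correspond to vectors $y_i=\mu_i\delta_i$, not all zero, with $\sum_iy_i=0$. Their cuts are $\sum_{i\in U,j\notin U}w_{ij}\langle y_i,y_j\rangle$.

1. *If some $w_{ij}<0$, the model is flexible*, however small $|w_{ij}|$ is. Take $y_i=1$, $y_j=-1$ and all other vectors zero.
2. *If $p=3$ and all $w_{ij}>0$, the model is rigid.* The longest of three vectors with zero sum has non-positive inner product with each of the others, and these two products have a negative sum.
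3. *If $p\ge3$, all $w_{ij}>0$ and $\max w_{ij}/\min w_{ij}<p/(p-2)$, the model is rigid.* Write $w_{ij}=\bar w(1+\eta_{ij})$ with $|\eta_{ij}|<1/(p-1)$. The singleton cuts sum to $\bar w\big(-\sum_i\|y_i\|^2+\sum_{i\ne j}\eta_{ij}\langle y_i,y_j\rangle\big)<0$.
4. *For $p=4$, positivity is not enough.* Take a Markov chain with $w_{12},w_{23},w_{34}>0$ and the vectors $(5,-2),(1,2),(-1,2),(-5,-2)$. They sum to zero and consecutive inner products are positive, so the model is flexible. It remains flexible when the other $w_{ij}$ are made slightly positive.

**Two features at every rate.** For two features, the sign condition of Wagner et al. (2008) is the exact boundary wherever both features are selected. The first half of the next result follows the classical entropy power argument (Oohama, 1998; Wagner et al., 2008).

**Proposition 4.1.** *Let $p=2$, let $Y$ be scalar and $X_0$ empty, and put $w=w_{12}$. If $w\ge0$, then $\mathcal L^{\rm fw}(\beta)=\mathcal L^{\rm sp}(\beta)$ for every $\beta>1$. If $w<0$, then $\mathcal L^{\rm fw}(\beta)<\mathcal L^{\rm sp}(\beta)$ whenever an optimal sparse encoder selects both features.*

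*Proof.* Let $w\ge0$, let $Y_t$ have precision $t\mu\mu^T$, and put $u(t)=I(X;Y_t|T)/n$. The matrix $\Psi+w\mu\mu^T$ is diagonal, so the features are independent given $(T,Y_w)$. Define $d_i\le\operatorname{Var}(X_i|Y_w)$ by $h(X_i|T,Y_w)=\frac n2\log(2\pi ed_i)$. Up to a constant,
$$\mathcal L_\beta(T)=\beta u(1)-u(w)-\tfrac12\log(d_1d_2).$$
Some sparse encoder has the same $d_i$; call its function $u_d$. Since $C(T,Y_w)\succeq\operatorname{diag}(d_i)$, Lemma 3.1 and (2) give $u(w)\ge u_d(w)$.

If $w\le1$, the conditional entropy power inequality gives $u(1)-u(w)\ge u_d(1)-u_d(w)$, and the claim follows. If $w>1$, increase the $d_i$ until $u_d(w)=u(w)$. This is possible because zero gains give $u_d(w)=I(X;Y_w)/n\ge u(w)$. The entropy power inequality then gives $e^{2u(1)}\ge1+(e^{2u(w)}-1)/w=e^{2u_d(1)}$, so this sparse encoder is at least as good as $T$.

Now let $w<0$, let the optimal gains $a_1,a_2$ be positive, and put $K=(\Psi+\operatorname{diag}a)^{-1}$. Stationarity reads $K_{ii}=\beta(K\mu)_i^2/(1+\mu^TK\mu)$. So the two numbers $(K\mu)_i/\sqrt{K_{ii}}$ have equal modulus and form an eigenvector of the correlation matrix of $K$. It follows that $(K\mu)_i$ has the sign of $\mu_i$.

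The regression coefficients of $Y$ on $G$ are $\nu_i=a_i(K\mu)_i$, and $(\Psi_a)_{12}$ has the sign of $\Psi_{12}$. Lemma 3.4 therefore applies to $\delta=(1/\nu_1,-1/\nu_2)$, for which $\operatorname{tr}(\Theta_a\Gamma)=0$. □

**Distributed coding of a linear function.** Suppose that $p$ terminals each observe one component of an i.i.d. source $X\sim\mathcal N(0,P)$. A decoder must reproduce $\mu^TX$ with mean squared error at most $D$.

**Corollary 4.2.** *Suppose that all $\mu_i\neq0$ and that $(P^{-1},\mu\mu^T)$ is rigid. For all sufficiently small $D>0$, the minimal sum rate is*
$$\min\Big\{\tfrac12\log|PA+I|\ :\ A\succeq0\text{ diagonal},\ \ \mu^T(P^{-1}+A)^{-1}\mu\le D\Big\}.$$
*This remains true if the terminals may broadcast in finitely many interactive rounds.*

*Proof.* The Berger–Tung scheme achieves this rate. Conversely, put $Y=\mu^TX+\zeta$. A code with rate $R$ and distortion $D'$ is a feature-wise encoder with $I(X;T)\le nR$ and $I(T;Y)\ge\frac n2\log\frac{1+\mu^TP\mu}{1+D'}$. By Theorem 3.1,
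$$R\ge\mathcal L_\beta(T^*)+\frac\beta2\log\frac{1+\mu^TP\mu}{1+D'} .$$
The distortion of $T^*$ is positive, continuous in $\beta$ and tends to zero, so it equals $D$ for some $\beta\ge\beta_0$. As $D'\downarrow D$, the right-hand side tends to the rate of $T^*$, which is feasible in the minimum above. □

## 5. Conclusion

At high rates, and outside a null set of models, the cuts of the precision matrix decide whether the sparse meta-Gaussian IB is optimal among feature-wise compressions of the relevant features. In rigid models it is exactly optimal, and every optimal encoder discards irrelevant features that are weakly correlated with the relevant ones. In flexible models it pays for a bit which the features could have withheld.

Several questions remain. We have not determined the optimal value in flexible models, nor when a non-adaptive encoder can realise a gain there. For three or more features at moderate rates, Lemma 3.4 gives only a necessary condition for optimality. We also do not know how far the weak correlation assumption on irrelevant features can be relaxed.
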